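\documentclass[reqno]{amsart}
\usepackage{amssymb,natbib,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\tn}[1]{|#1|_{\T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

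\begin{document}

\title[Wasserstein medians without penalization]{Gaussian approximation for Wasserstein medians without penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a central limit theorem for the unpenalized $W_1$ barycenter, or Wasserstein median, in every dimension $d\ge2$. The data are $n$ densities on the torus, each a common template plus an independent stationary random field. Every empirical median lies within $W_1$ distance $n^{-1/3}$ of the template, up to logarithms. Its Fourier coefficients are asymptotically Gaussian at scale $n^{-1/2}$, with a finite-sample error bound whose exponent does not depend on $d$.
\end{abstract}

\maketitle

\section{Introduction}

The Wasserstein distance of order $m$ is the least cost of transporting one probability measure onto another,
\[
W_m(\mu,\nu)=\min_{\pi}\Big(\int\tn{x-y}^m\,d\pi(x,y)\Big)^{1/m},
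\]
where $\pi$ runs over the couplings of $\mu$ and $\nu$. Our ground space is the torus $\T=\R^d/\Z^d$, $d\ge2$, with geodesic distance $\tn{x-y}$. For i.i.d.\ random measures $\mu_1,\dots,\mu_n$ the \emph{empirical} and \emph{reference} $W_1$ barycenters are
\[
\muhat\in\argmin_\mu\sum_{i=1}^nW_1(\mu,\mu_i),\qquad \mu^*\in\argmin_\mu\E W_1(\mu,\mu_1),
\]
with the minima taken over all probability measures. They are also called Wasserstein medians. They are known to be robust \citep{CCE} and consistent \citep{LL}. We ask how $\muhat$ fluctuates around $\mu^*$.

\citet{Buzun} proposed to study this question through the Fourier coefficients of $\muhat$. He gave a Gaussian approximation after adding a quadratic gradient penalty of weight $\varepsilon$ to the dual transport problem. The penalty supplies a bounded second derivative, and the error bound is proportional to $1/\varepsilon$. That paper singles out this factor as the weak point of its approach. Here we treat $\varepsilon=0$.

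Other limit theorems rest on an explicit formula or on smoothness. On the real line one obtains a Wasserstein median by taking the pointwise median of the distribution functions \citep{CCE}, and pointwise medians of processes are treated by \citet{KZ}. \citet{CG} find the limit law of a Huber variant, also on the line. \citet{CC} treat medians in smooth Banach spaces. For $W_2$ barycenters there are central limit theorems for Gaussian measures \citep{KSS} and under an entropic penalty \citep{CEK}, and rates of convergence under regularity conditions \citep{LPRS,CDM}. For $W_1$ with $d\ge2$ there is no formula, and the loss is neither smooth nor strictly convex. Moreover the set of candidate measures has metric entropy of order $\delta^{-d}$ at scale $\delta$, so Dudley's integral diverges. We know of no published limit law in this case.

We consider the location model $\mu_i=\mu^*+\xi_i\,dx$ with stationary random fields $\xi_i$. Our first result is that, with high probability,
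\[
W_1(\muhat,\mu^*)\le Cn^{-1/3}\log^Cn .
\]
The second is that every Fourier coefficient $\theta_j$ satisfies
\[
\sqrt n\,\theta_j(\muhat-\mu^*)=\frac1{\kappa_j\sqrt n}\sum_{i=1}^n\theta_j(u_i)+O_{\PP}(n^{-1/50}),
\]
where $u_i$ is the Kantorovich potential between $\mu_i$ and $\mu^*$, and $\kappa_j>0$. A Berry--Esseen bound and a functional central limit theorem follow.

The proof has two parts. First, the missing curvature is found in the geometry of transport rays. A nearly optimal measure cannot concentrate near a ridge of $u_i$, and it must give nearly the right mass to every thin tube of rays of $u_i$. The tubes of the $n$ observations form a random X-ray transform, which we invert. Second, we show that a rate polynomially faster than $n^{-1/4}$ leads to asymptotic linearity, with no entropy condition and no smoothness of the loss.

From \citet{Buzun} we take the Fourier coordinates, the view of $W_1$ as a support function, and the integration by parts against the density of the coefficients. The basic facts on rays go back to \citet{EG} and \citet{CFM}. Comparisons of projected transport distances with negative Sobolev norms appear in \citet{PS}. We also use leave-one-out stability as in \citet{BE} and the convexity argument of \citet{HP}.

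\emph{Statistical application.} Split the sample into a fixed number of equal groups and compute a median of each. By Theorem~\ref{th:gauss}, Student's interval built from their $j$-th coefficients is asymptotically exact for $\theta_j(\mu^*)$. No penalty has to be tuned and $\kappa_j$ need not be estimated.

Section~\ref{sec:main} states the results. Section~\ref{sec:slt} derives the linear expansion from two assumptions on the empirical loss. Section~\ref{sec:bc} verifies these assumptions, using the geometric lemmas of Section~\ref{sec:rays}. Section~\ref{sec:gauss} deduces the Gaussian approximation.

\section{The main result}\label{sec:main}

\begin{definition}[Dual norm]
Let $\cU$ be the compact set of $1$-Lipschitz functions on $\T$ with zero integral. For a signed measure $h$ of total mass zero put
\[
\|h\|=\max_{u\in\cU}\ip uh,\qquad\ip uh=\int u\,dh .
\]
A maximizer is called a \emph{potential} of $h$. By Kantorovich--Rubinstein duality, $W_1(\mu,\nu)=\|\mu-\nu\|$. We identify densities with measures.
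\end{definition}

\begin{definition}[Fourier basis]
Let $\psi_1,\psi_2,\dots$ list the pairs $\sqrt2\cos(2\pi k\cdot x)$, $\sqrt2\sin(2\pi k\cdot x)$, one pair for each $\pm k\in\Z^d\setminus\{0\}$, by increasing $|k|$. Let $k_j$ be the frequency of $\psi_j$, and put
\[
\theta_j(h)=\ip{\psi_j}h,\qquad\|h\|_{H^s}^2=\sum_j|k_j|^{2s}\theta_j(h)^2 .
\]
\end{definition}

Let $\mu^*$ have a density $\phi^*$ bounded away from $0$ and $\infty$. We observe
\[
\mu_i=(\phi^*+\xi_i)\,dx,\qquad i=1,\dots,n,
\]
where the $\xi_i$ are independent copies of a random $\xi\in C^1(\T)$ with $\int\xi=0$ and $\phi^*+\xi\ge0$. The following conditions are in force throughout.
\begin{enumerate}
\item[(M1)] The law of $\xi$ is invariant under translations of $\T$, and $|\xi|,|\nabla\xi|\le B$ for a constant $B$.
\item[(M2)] For every $p$, the first $p$ coefficients of $\xi$ have a conditional density $q\in W^{1,1}(\R^p)$ given the others. The scores $S_j=-\partial_jq/q$, evaluated at $\xi$, satisfy $I_j=\E S_j^2<\infty$.
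\item[(M3)] Every trigonometric polynomial with zero integral has a positive multiple in the $C^1$-support of the law of $\xi$.
\end{enumerate}

\begin{remark}
For an example, let $(A_k,A_k')$ be i.i.d.\ with density proportional to $(1-|z|^2)_+^2$ on $\R^2$, and put
\[
\xi(x)=a\sum_{\pm k}|k|^{-m}\big(A_k\cos(2\pi k\cdot x)+A_k'\sin(2\pi k\cdot x)\big)
\]
with $m>d+1$ and $a>0$ small. Then (M1)--(M3) hold, and $I_j$ grows polynomially in $j$. In general the coefficients may be dependent, $\xi$ need not be symmetric, and $\phi^*$ need not be continuous.
\end{remark}

Constants $c,C>0$ depend only on $d$, $\phi^*$ and the law of $\xi$. The symbol $\ell$ stands for $C\log^Cn$, where $n\ge3$. All three may change from line to line.

\begin{theorem}\label{th:rate}
The measure $\mu^*$ is the unique reference barycenter. With probability at least $1-Cn^{-2}$, every empirical barycenter satisfies
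\[
W_1(\muhat,\mu^*)\le\ell\,n^{-1/3}
\]
and, for all smooth $g$,
\[
|\ip g{\muhat-\mu^*}|\le\ell\,n^{-1/2}\big(\|\nabla g\|_\infty+\|g\|_{H^{3/2}}\big).
\]
\end{theorem}

The potentials $u$ of $\xi$ and $u_i$ of $\xi_i$ are almost surely unique (Lemma~\ref{lem:der}). Define
\[
\kappa_j=\E[S_j\theta_j(u)],\qquad v_j=\E\theta_j(u)^2,\qquad J_j=2+j+I_j .
\]

\begin{theorem}\label{th:lin}
There is a constant $C$ such that for every $j$
\[
\kappa_j\ge\frac1{C|k_j|^3\log^CJ_j},
\]
and for $n\ge J_j^C$, with probability at least $1-n^{-1/50}$, every empirical barycenter satisfies
\[
\Big|\sqrt n\,\theta_j(\muhat-\mu^*)-\frac1{\kappa_j\sqrt n}\sum_{i=1}^n\theta_j(u_i)\Big|\le n^{-1/50}.
\]
\end{theorem}

\begin{theorem}\label{th:gauss}
Let $\muhat$ be any measurable choice of empirical barycenter, and let $Z_j\sim\mathcal N(0,v_j/\kappa_j^2)$ be independent. For every $p$ and every convex set $A\subset\R^p$,
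\[
\Big|\PP\big((\sqrt n\,\theta_j(\muhat-\mu^*))_{j\le p}\in A\big)-\PP\big((Z_j)_{j\le p}\in A\big)\Big|\le\big(\max_{j\le p}J_j\big)^Cn^{-1/50}.
\]
If $I_j$ grows at most polynomially in $j$, then for every $s>1+d/2$
\[
\sqrt n\,(\muhat-\mu^*)\longrightarrow\sum_jZ_j\psi_j\quad\text{in distribution in }H^{-s}.
\]
\end{theorem}

\begin{remark}
The exponent $1/50$ is not optimized, and we do not know whether $1/3$ is sharp. The constants depend on $d$. Stationarity is used in an essential way, and we make no claim for general laws of random measures.
\end{remark}

\section{Statistical learning theory}\label{sec:slt}

Let $\cH$ be the set of differences $\mu-\mu^*$ with $\mu$ a probability measure. It is convex, and compact for $\|\cdot\|$. Put
\[
L(h)=\sum_i\|\xi_i-h\|,\qquad D_i(h)=\|\xi_i-h\|-\|\xi_i\|+\ip{u_i}h,
\]
and $D=\sum_iD_i$, $U=\sum_iu_i$. Then $\widehat h=\muhat-\mu^*$ minimizes $L$ on $\cH$, and
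\begin{equation}\label{eq:breg}
L(h)-L(0)=D(h)-\ip Uh,\qquad0\le D_i(h)\le2\|h\| .
\end{equation}
We write $f^\circ$ for the convolution of $f$ with a standard even mollifier of radius $1/n$.

\subsection{Derivatives of the expected loss}

Let $\partial_j$ be the derivative in the direction $\psi_j$. Condition (M2) gives
\begin{equation}\label{eq:ibp}
\E\,\partial_jf(\xi)=\E[f(\xi)S_j]
\end{equation}
for Borel $f$ that are bounded on bounded sets and uniformly Lipschitz in this direction. In particular $S_j$ does not depend on the choice of $p\ge j$.

\begin{lemma}\label{lem:der}
\begin{enumerate}
\item[(i)] For fixed $h$, the potential $u_h$ of $\xi+h$ is almost surely unique. Further, $\E u=0$, $\E[S_ju]=\kappa_j\psi_j$, and the $\theta_j(u)$ are uncorrelated.
\item[(ii)] The function $\varphi(t)=\E\|\xi+t\psi_j\|$ satisfies $0\le\varphi''\le CJ_j$, and
\[
|\E D_1(t\psi_j)-\kappa_jt^2/2|\le CJ_j|t|^{5/2}.
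\]
\item[(iii)] $\PP(|\xi(0)|<s)\le Cs$ for all $s>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By (M2), each convex function $t\mapsto\|\xi+h+t\psi_j\|$ is almost surely differentiable at $0$. Its derivative equals the $j$-th coefficient of any potential, which proves uniqueness. By compactness of $\cU$, the potential is then almost surely continuous at $h$. The function $\E u$ is constant by (M1), hence zero.

Let $F(h)=\E\|\xi+h\|$. By \eqref{eq:ibp},
\[
\partial_jF(h)=\E\theta_j(u_h)=\E[\|\xi+h\|S_j],\qquad\partial_l\partial_jF(h)=\E[\theta_l(u_h)S_j].
\]
So $F$ is $C^2$ on the span of finitely many $\psi_j$. Its Hessian at $0$ and the form $h\mapsto\E\ip uh^2$ are translation invariant. Translation by $z$ rotates the plane of frequency $k$ by the angle $2\pi k\cdot z$, so an invariant quadratic form is diagonal in the basis $(\psi_j)$. This gives the last two claims.

(ii) The function $w(t)=\theta_j(u_{t\psi_j})$ is bounded and nondecreasing, with $\varphi'=\E w$ and $\varphi''=\E[wS_j]\le CJ_j$. Hence
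\[
\E|w(t)-w(0)|^2\le C|\varphi'(t)-\varphi'(0)|\le CJ_j|t|,
\]
and $|\varphi''(t)-\kappa_j|\le CJ_j|t|^{1/2}$ by Cauchy--Schwarz. Finally $\varphi'(0)=0$ and $\E D_1(t\psi_j)=\varphi(-t)-\varphi(0)$.

(iii) Apply \eqref{eq:ibp} with $j=1$ to $\xi(0)$ clipped to $[-s,s]$, and note $\psi_1(0)=\sqrt2$.
\end{proof}

\subsection{General approach}

Suppose that for each $n$ there is an event $\cE$ of probability at least $1-Cn^{-2}$ on which the following hold for all $h\in\cH$.

\smallskip\noindent\textbf{Assumption 1:} For all smooth $g$,
\[
n\|h\|^3\le\ell\,(D(h)+1),\qquad n\ip gh^2\le\ell\,(D(h)+1)\big(\|\nabla g\|_\infty+\|g\|_{H^{3/2}}\big)^2 .
\]
\noindent\textbf{Assumption 2:} $|\ip Uh|\le D(h)/2+\ell$.

\smallskip\noindent Write $L_{\min}=L(\widehat h)$. By \eqref{eq:breg} and Assumption 2, on $\cE$ every minimizer satisfies
\begin{equation}\label{eq:Dhat}
D(\widehat h)\le\ell,\qquad L(0)-L_{\min}\le\ell .
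\end{equation}

\begin{theorem}\label{th:gen}
Assumptions 1 and 2 imply the conclusions of Theorem~\ref{th:lin}.
\end{theorem}

\begin{proof}
Fix $j$ and drop it from $\psi,\theta,\kappa,k,J$. Below, $S^{i}$ is the score $S_j$ of the field $\xi_i$.

\step{Step 1: curvature.} Let $t=n^{-2/5}$ with $n$ large, so that $t\psi\in\cH$. With positive probability $\cE$ holds and $D(t\psi)\le2\E D(t\psi)$. Assumption 1 with $g=\psi$ and Lemma~\ref{lem:der}(ii) then give
\[
1\le\ell\,|k|^3\big(\kappa+CJn^{-1/5}\big).
\]
Since $|k|\le CJ$, taking $n$ to be a large constant times $J^{25}$ proves the bound on $\kappa$.

From now on $\cL$ stands for $(J\log n)^C$. By the hypothesis $n\ge J^C$, we may suppose that each of the finitely many $\cL$ below is at most $n^{1/500}$.

\step{Step 2: a penalized profile.} Let $\widehat t=\theta(\widehat h)$. By \eqref{eq:Dhat} and Assumption 1 we can fix $T=\cL n^{-1/2}$ and $\rho=\cL n^{-1/3}$ so that on $\cE$
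\[
|\widehat t\,|\le T,\qquad\|\widehat h-\widehat t\psi\|\le\rho,
\]
and also $\sqrt n\,T\ge1+\kappa^{-1}\log n$ and $T\le\rho$. With $\tau=\sqrt2\,T/\inf\phi^*\le1/2$ we have $\tau\phi^*+t\psi\ge0$ for $|t|\le T$. Therefore
\begin{equation}\label{eq:incl}
(1-\tau)\cH+t\psi\subset\cH,\qquad|t|\le T .
\end{equation}

We introduce an auxiliary penalty, which serves only in the proof. Put $\beta=1+1/\log n$ and
\[
N(h)=\inf\{\|w\|_{L^\beta(\T;\R^d)}:\dv w=h^\circ\}.
\]
Moving mass along the segments of an optimal plan gives a vector measure with divergence $h$ and total variation at most $\|h\|$. The mollifier has $L^\beta$ norm at most $Cn^{d(1-1/\beta)}\le C$. So for differences of probability measures
\begin{equation}\label{eq:N}
\|h\|-2/n\le\|h^\circ\|\le N(h)\le C\|h\| .
\end{equation}
By \citet{BCL}, the norm of $L^\beta$, $1<\beta\le2$, satisfies
\begin{equation}\label{eq:bcl}
\Big\|\frac{w+w'}2\Big\|_{L^\beta}^2+(\beta-1)\Big\|\frac{w-w'}2\Big\|_{L^\beta}^2\le\frac{\|w\|_{L^\beta}^2+\|w'\|_{L^\beta}^2}2 .
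\end{equation}
The space $L^\beta(\T;\R^d)$ embeds isometrically in a scalar $L^\beta$, and \eqref{eq:bcl} passes to quotients. So it holds for the seminorm $N$.

Let $\lambda=n^{7/12}$ and $\cK=\{h\in\cH:\theta(h)=0,\ \|h\|\le\rho\}$. Define
\[
M(t)=\min_{h\in\cK}\{L(t\psi+h)+\lambda N(h)^2\},\qquad R(t)=L(t\psi)-M(t)\ge0,
\]
and let $h_t$ be a minimizer. The function $M$ is convex. Put $\Delta=\max_{|t|\le T}L(t\psi)-L_{\min}$. The maximum is attained at $\pm T$, so \eqref{eq:breg}, \eqref{eq:Dhat} and Lemma~\ref{lem:der} give $\E\Delta\le\cL$. Here and below, the complement of $\cE$ contributes $O(1/n)$ to expectations of quantities bounded by $Cn$.

For $h\in\cK$ and $|t|\le T$, \eqref{eq:incl} and convexity give
\[
L_{\min}\le(1-\tau)L(t\psi+h)+\tau L(t\psi).
\]
Thus $M(t)\ge L_{\min}-2\tau\Delta$, and in particular $R(t)\le2\Delta$. On $\cE$ the point $(1-\tau)(\widehat h-\widehat t\psi)$ lies in $\cK$. Using it as a competitor gives $M(\widehat t)\le L_{\min}+\tau\Delta+C\lambda\rho^2$. Hence on $\cE$
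\begin{equation}\label{eq:near}
M(\widehat t)\le\min_{|t|\le T}M(t)+3\tau\Delta+\cL n^{-1/12}.
\end{equation}
Next let $h'=t\psi+h_t$ with $|t|\le T$. Then $L(h')-L(0)\le\Delta$, so $L(h'/2)-L(0)\le\Delta/2$. Since $h'/2\in\cH$, on $\cE$ Assumption 2 gives $D(h'/2)\le\Delta+\ell$ and then $|\ip U{h'}|\le\Delta+\ell$. By \eqref{eq:breg},
\begin{equation}\label{eq:Dt}
D(t\psi+h_t)\le2\Delta+\ell\quad\text{on }\cE .
\end{equation}

It remains to show that $R$ is almost constant on $[-T,T]$. We regard $R(s)$ as a function of $\xi_1,\dots,\xi_n$, and write $\partial^i$ for the derivative in $\xi_i$ in the direction $\psi$.

\step{Step 3: the derivatives of $R$.} Fix $|s|\le T$. Replace each $\xi_i$ by $\xi_i+y_i\psi$ and put $f_i(y)=\|\xi_i-s\psi+y\psi\|$. Then $R(s)=\sum_if_i(y_i)-M(s)$ stays nonnegative, and $M(s)$ is convex in $(y_1,\dots,y_n)$. Almost surely these functions are differentiable at $0$. Take $y_i=\pm\delta$ with sign opposite to that of $\partial^iR(s)$, and bound $M(s)$ below by its tangent plane. This gives
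\[
\delta\sum_i|\partial^iR(s)|\le R(s)+\sum_i\big(f_i(\delta)+f_i(-\delta)-2f_i(0)\big).
\]
With $\delta=n^{-1/2}$ and Lemma~\ref{lem:der}(ii) we obtain
\begin{equation}\label{eq:grad}
\sum_i\E|\partial^iR(s)|\le\cL\sqrt n .
\end{equation}

\step{Step 4: leaving one observation out.} We have $R(s)=\max_{\cK}\{\sum_ig_i-\lambda N^2\}$ with the concave $1$-Lipschitz functions
\begin{equation}\label{eq:gi}
g_i(h)=\|\xi_i-s\psi\|-\|\xi_i-s\psi-h\|=\ip{u_i}h+D_i(s\psi)-D_i(s\psi+h).
\end{equation}
Let $R^{-i}(s)$ and $h_s^{-i}$ be the maximum and a maximizer when $g_i$ is omitted. Put $a_i(s)=R(s)-R^{-i}(s)$, so that $g_i(h_s^{-i})\le a_i(s)\le g_i(h_s)$. Compare each of the two maximizers with their midpoint using \eqref{eq:bcl}, and add the results. With \eqref{eq:N} this gives
\[
\frac{\lambda}{\log n}N(h_s-h_s^{-i})^2\le g_i(h_s)-g_i(h_s^{-i})\le N(h_s-h_s^{-i})+\frac2n .
\]
Consequently
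\begin{equation}\label{eq:ai}
|a_i(s)|\le\rho,\qquad|a_i(s)-g_i(h_s)|\le C\lambda^{-1}\log n .
\end{equation}

We now bound $\sum_iS^ig_i(h_s)$ through \eqref{eq:gi}. The sum $X=\sum_i(S^iu_i-\kappa\psi)$ is centered by Lemma~\ref{lem:der}(i). For $h\in\cK$ we have $\theta(h)=0$, so
\[
\Big|\sum_iS^i\ip{u_i}h\Big|=|\ip Xh|\le\rho\|\nabla X^\circ\|_\infty+\frac2n\|\nabla X\|_\infty .
\]
Here $\E\|\nabla X\|_\infty\le2nJ$. Restricting $\nabla X^\circ$ to a grid of mesh $n^{-2}$ changes its maximum by at most $C\|\nabla X\|_\infty/n$. On the grid, symmetrization and Hoeffding's inequality bound the expected maximum by $C\sqrt{nJ\log n}$. So the right side has expectation at most $\cL\sqrt n\,\rho$.

For the other two terms of \eqref{eq:gi} we have $0\le D_i\le C\rho$, and so
\[
\sum_i|S^i|D_i\le\Big(\sum_i(S^i)^2\Big)^{1/2}(C\rho D)^{1/2}.
\]
By \eqref{eq:Dt} and Lemma~\ref{lem:der}(ii) the expectation is at most $\cL\sqrt{n\rho}$. Together with \eqref{eq:ai},
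\begin{equation}\label{eq:aS}
\E\Big|\sum_iS^ia_i(s)\Big|\le\cL\big(\sqrt{n\rho}+n/\lambda\big)\le\cL n^{5/12}.
\end{equation}

\step{Step 5: integration by parts.} Fix $|t|\le T$ and put $Y=R(t)-R(0)$. The value $R(s)$ depends only on the fields $\xi_i-s\psi$, and $R^{-i}(s)$ does not depend on $\xi_i$. Hence almost surely
\[
Y=-\int_0^t\sum_i\partial^iR(s)\,ds=-\int_0^t\sum_i\partial^ia_i(s)\,ds .
\]
Let $\chi(y)=\tanh(n^{1/6}y)$, so that $|y|\le y\chi(y)+n^{-1/6}$. By \eqref{eq:ibp},
\[
\E[\chi(Y)\,\partial^ia_i(s)]=\E[\chi(Y)S^ia_i(s)]-\E[a_i(s)\chi'(Y)\,\partial^iY].
\]
Sum over $i$. Use \eqref{eq:aS} for the first term, and \eqref{eq:grad} and \eqref{eq:ai} for the second:
\[
\E|Y|\le n^{-1/6}+T\cL\big(n^{5/12}+\rho\,n^{1/6}\sqrt n\big)\le\cL n^{-1/12}.
\]

\step{Step 6: conclusion.} By \eqref{eq:breg} and Lemma~\ref{lem:der}(ii), $D(t\psi)$ has variance at most $CJn|t|^3$ and mean within $CJn|t|^{5/2}$ of $n\kappa t^2/2$. With Step 5, for $|t|\le T$,
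\begin{equation}\label{eq:quad}
\E\big|M(t)-M(0)+t\,\theta(U)-n\kappa t^2/2\big|\le\cL n^{-1/12}.
\end{equation}
Let $t^*=\theta(U)/(n\kappa)$ and $\delta=n^{-1/2-1/50}/3$. By Hoeffding's inequality, $|t^*|\le T-3\delta$ outside an event of probability $Cn^{-2}$. Take a grid of mesh $\delta$ in $[-T,T]$. By Markov's inequality, outside an event of probability $\cL n^{3/50-1/12}$, the error in \eqref{eq:quad} at every grid point and the error term in \eqref{eq:near} are at most $n\kappa\delta^2/4$. These exceptional events and the complement of $\cE$ have total probability at most $n^{-1/50}$.

Let $t_0$ be the grid point nearest to $t^*$. The quadratic $n\kappa t^2/2-t\,\theta(U)$ is larger at $t_0\pm2\delta$ than at $t_0$ by at least $n\kappa\delta^2$. So $M\ge M(t_0)+n\kappa\delta^2/2$ at $t_0\pm2\delta$, and by convexity beyond these points. Now \eqref{eq:near} forces $|\widehat t-t^*|\le3\delta$, which is the claim.
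\end{proof}

\section{Barycenters model}\label{sec:bc}

We verify Assumptions 1 and 2 through three properties. Each holds with probability at least $1-Cn^{-2}$, simultaneously for all $h=\mu-\mu^*\in\cH$. We may take $n$ large, and we write $D=D(h)$. We need two forms of Bernstein's inequality.

\begin{lemma}[\citealp{Pinelis}; \citealp{Tropp}, Theorem 7.7.1]\label{lem:bern}
Let $X_i$ be independent and centered, with norms at most $b$. Put $\Psi(t)=\exp\big(-\frac{t^2/2}{\sigma^2+bt/3}\big)$.
\begin{enumerate}
\item[(i)] If the $X_i$ lie in a Hilbert space and $\sum_i\E\|X_i\|^2\le\sigma^2$, then $\PP(\|\sum_iX_i\|>t)\le2\Psi(t)$.
\item[(ii)] If the $X_i$ are symmetric matrices, $\sum_i\E X_i^2\preceq V$ and $\sigma^2=\|V\|$, then for $t\ge\sigma+b/3$
\[
\PP\Big(\lambda_{\max}\Big(\sum_iX_i\Big)>t\Big)\le4\sigma^{-2}\tr(V)\,\Psi(t).
\]
\end{enumerate}
\end{lemma}

\noindent Part (ii) extends to trace class operators by finite-dimensional compression.

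We use the notation of Section~\ref{sec:rays}, with an index $i$ for objects built from $\xi_i$. In particular $\gamma_i(x,y)=\tn{x-y}-u_i(x)+u_i(y)\ge0$. If $\pi_i$ is an optimal plan from $\mu_i$ to $\mu$, then
\begin{equation}\label{eq:gap}
D_i(h)=\int\gamma_i\,d\pi_i .
\end{equation}
By (M1) we may write $\xi_i=\xi_i^0(\cdot-z_i)$, where the $\xi_i^0$ are copies of $\xi$, the $z_i$ are uniform on $\T$, and all are independent. Call $i$ \emph{good} if $\xi_i^0$ belongs to the set $\cG$ of Lemma~\ref{lem:good}. With probability $1-e^{-cn}$ at least $cn$ indices are good. The ridges and tubes of a good $\xi_i$ are those of $\xi_i^0$ shifted by $z_i$, and we estimate them conditionally on $(\xi_i^0)_{i\le n}$.

\smallskip\noindent\textbf{Property 1:} \emph{There is a probability measure $\widetilde\mu$ with density at most $C$ such that $nW_2^2(\mu,\widetilde\mu)\le\ell\,(D+1)$.}

\begin{proof}
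Consider the dyadic cubes $Q$ of side $s\ge n^{-1/2}/2$. By Lemma~\ref{lem:ridge} and Chernoff's bound, with the required probability the center of every such cube is within distance $s$ of the ridge $\Sigma_i$ for at least $cns$ good indices $i$.

For such a pair $(Q,i)$, let $y_0\in\Sigma_i$ be within $s$ of the center. For $y\in Q$ we have $\gamma_i(x,y)\ge c\tn{x-y_0}-Cs$. So $\gamma_i(x,y)\ge s$ unless $x$ lies in a ball of radius $Cs$ around $y_0$. That ball has $\mu_i$-mass at most $C_0s^d$, for a constant $C_0\ge1$. Therefore
\[
\int_{y\in Q}\gamma_i\,d\pi_i\ge s\,(\mu(Q)-C_0s^d)_+ .
\]
Sum over these $i$ and over the cubes of side $s$. By \eqref{eq:gap},
\begin{equation}\label{eq:excess}
\sum_Q(\mu(Q)-C_0s^d)_+\le\frac{CD}{ns^2}.
\end{equation}

Now fill the capacity $C_0\,dx$ greedily. In each smallest cube, match as much of $\mu$ as possible to the capacity of that cube. Then pass to the parent cubes, match the remaining mass to the remaining capacity, and continue. After a cube $Q$ has been processed, the unmatched mass in it is $(\mu(Q)-C_0s^d)_+$, so nothing is left at $s=1$. Let $\widetilde\mu$ be the capacity used. The first level has quadratic cost at most $C/n$. By \eqref{eq:excess}, each of the $O(\log n)$ other levels costs at most $CD/n$.
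\end{proof}

\noindent\textbf{Property 2:} \emph{The function $\widetilde h=\widetilde\mu-\mu^*$ satisfies $n\|\widetilde h\|_{H^{-3/2}}^2\le\ell\,(D+1)$.}

\begin{proof}
Glue each $\pi_i$ to one fixed $W_2$-optimal plan from $\mu$ to $\widetilde\mu$. This gives a law $\Pi_i$ of triples $(x,y,z)$ with marginals $\mu_i,\mu,\widetilde\mu$. Put
\[
\Gamma_i=\gamma_i(x,y)+\frac{\tn{y-z}^2}{\alpha_i(z)+1/n}+\frac1n .
\]
For fixed $z$, the variables $(\alpha_i(z)+1/n)^{-1}$ are independent and at most $n$. By Lemma~\ref{lem:tail} their means are at most $C\log^2n$. By Chernoff's bound their sum exceeds $\ell n$ with probability at most $Cn^{-4}$. By Fubini and Markov, with the required probability this happens only on a set of $z$ of measure at most $n^{-2}$. The sum never exceeds $n^2$ and $\widetilde\mu$ has bounded density, so Property 1 gives
\begin{equation}\label{eq:Gamma}
\sum_i\int\Gamma_i\,d\Pi_i\le\ell\,(D+1).
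\end{equation}

Fix a dyadic $K\in[1,2n^{1/3}]$, put $r=c_1/K$ with $c_1$ small, and choose a maximal $2r$-separated set of unit vectors $e$. For good $i$, let $f_{i,e}$ be the tube functions of Lemma~\ref{lem:tube}. Define an operator on $L^2(\T)$ by
\[
\ip g{P_ig}=r^{1-d}\sum_e\ip{f_{i,e}}g^2,
\]
and let $P_i=0$ for the other indices. For fixed $i$ the sets $\{f_{i,e}>0\}$ are disjoint. Hence $0\preceq P_i\preceq C$ and $\tr P_i\le Cr^{1-d}$.

\step{Upper bound.} By Lemma~\ref{lem:basic}(ii), $\ip{f_{i,e}}{\xi_i}=0$. Thus
\[
\ip{f_{i,e}}{\widetilde h}=\int\big(f_{i,e}(z)-f_{i,e}(x)\big)\,d\Pi_i .
\]
Both $x$ and $z$ have bounded densities. Lemma~\ref{lem:tube}(ii) and Cauchy--Schwarz give
\[
\ip{f_{i,e}}{\widetilde h}^2\le\ell\,r^{d-3}\int_{\{f_{i,e}(x)+f_{i,e}(z)>0\}}\Gamma_i\,d\Pi_i .
\]
Each triple is counted for at most two directions $e$. By \eqref{eq:Gamma},
\begin{equation}\label{eq:upper}
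\sum_i\ip{\widetilde h}{P_i\widetilde h}\le\ell K^2(D+1).
\end{equation}

\step{Lower bound.} Let $\E_z$ denote the average over the shifts. The operator $P=\sum_i\E_zP_i$ is a Fourier multiplier with symbol
\[
m(k)=r^{1-d}\sum_{i\text{ good}}\ \sum_e\Big|\int f_{i,e}(x)\exp(2\pi\mathrm i\,k\cdot x)\,dx\Big|^2 .
\]
Let $|k|\le K$ and $|k\cdot e|\le c_2$, with $c_2$ small. By Lemma~\ref{lem:tube}(i) the phase varies by at most $\pi/3$ on the support of $f_{i,e}\ge0$, so the integral has modulus at least $cr^{d-1}$. For $k\ne0$ the band $\{|k\cdot e|\le c_2\}$ has half-width $c_2/|k|\ge4r$ if $c_1$ is small. It therefore contains at least $cr^{1-d}/|k|$ of the chosen directions. This is where $d\ge2$ is used. We conclude that
\[
m(0)\ge cn,\qquad m(k)\ge cn/|k|\quad\text{for }0<|k|\le K .
\]

To replace $P$ by $\sum_iP_i$, put $A=P+\log^2n$ and $X_i=A^{-1/2}(\E_zP_i-P_i)A^{-1/2}$. Then $\|X_i\|\le C\log^{-2}n$ and
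\[
\sum_i\E_zX_i^2\preceq V=C(\log n)^{-2}PA^{-1},\qquad\tr V/\|V\|\le Cn^{d+1}.
\]
By Lemma~\ref{lem:bern}(ii), $\sum_iX_i\preceq1/2$ outside an event of probability $Cn^{-3}$. This inequality means $P\preceq2\sum_iP_i+\log^2n$. Since $\|\widetilde h\|_{L^2}\le C$, \eqref{eq:upper} yields
\[
n\sum_{K/2<|k_j|\le K}|k_j|^{-3}\theta_j(\widetilde h)^2\le\ell\,(D+1).
\]
Sum over $K$. The frequencies above $n^{1/3}$ add at most $\|\widetilde h\|_{L^2}^2\le C$.
\end{proof}

\noindent\textbf{Property 3:} $\|\nabla U^\circ\|_\infty+\|U^\circ\|_{H^{3/2}}\le\ell\sqrt n$.

\begin{proof}
The fields $\nabla u_i^\circ$ are centered, bounded by $1$ and $Cn$-Lipschitz. Hoeffding's inequality on a grid of mesh $n^{-2}$ bounds the first term. Mollification multiplies frequency $k$ by a factor of modulus at most $C\min(1,n/|k|)$. Hence $\|u_i^\circ\|_{H^{3/2}}^2\le Cn$, and Lemma~\ref{lem:tail} gives
\[
\E\|u_i^\circ\|_{H^{3/2}}^2\le C\sum_{K\text{ dyadic}}\min(1,n^2/K^2)\log(2K)\le C\log^2n .
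\]
Lemma~\ref{lem:bern}(i) bounds the second term.
\end{proof}

\noindent\textbf{Proof of Theorems \ref{th:rate} and \ref{th:lin}.} For smooth $g$,
\[
|\ip gh|\le\|\nabla g\|_\infty W_2(\mu,\widetilde\mu)+\|g\|_{H^{3/2}}\|\widetilde h\|_{H^{-3/2}} .
\]
Also, by H\"older's inequality,
\[
\|h\|\le W_2(\mu,\widetilde\mu)+\|\widetilde h\|_{H^{-1}},\qquad\|\widetilde h\|_{H^{-1}}^3\le\|\widetilde h\|_{H^{-3/2}}^2\|\widetilde h\|_{L^2}.
\]
Since $W_2$ and $\|\widetilde h\|_{L^2}$ are bounded, Properties 1 and 2 give Assumption 1. Apply it with $g=U^\circ$. By Property 3 and $\|U-U^\circ\|_\infty\le1$,
\[
|\ip Uh|\le2+\ell\sqrt{D+1}\le D/2+\ell,
\]
which is Assumption 2. Theorem~\ref{th:lin} now follows from Theorem~\ref{th:gen}. The bounds of Theorem~\ref{th:rate} follow from \eqref{eq:Dhat} and Assumption 1.

Finally, $\E u=0$ gives $\E W_1(\mu,\mu_1)-\E W_1(\mu^*,\mu_1)=\E D_1(h)\ge0$. If equality holds, then $D(h)=0$ almost surely. Assumption 1 then gives $n\|h\|^3\le\ell$ for all large $n$, so $h=0$. \qed

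\section{Transport rays}\label{sec:rays}

Let $\xi\in C^1(\T)$ have zero integral and $|\xi|,|\nabla\xi|\le B$, and let $u$ be a potential of $\xi$. We view $u$ also as a periodic function on $\R^d$, and note that $|u|\le\sqrt d$. The Lebesgue measure of a set $A$ is written $|A|$. Put
\[
\gamma(x,y)=\tn{x-y}-u(x)+u(y)\ge0 .
\]

\begin{definition}[Rays and labels]
A \emph{ray} is a segment along which $u$ increases at unit speed. Let $\alpha^\pm(x)$ be the largest $s\ge0$ with $u(x\pm se)=u(x)\pm s$ for some unit vector $e$, and let $\alpha=\min(\alpha^+,\alpha^-)$. A point $x$ is \emph{regular} if $u$ is differentiable at $x$ and $\alpha^+(x)+\alpha^-(x)>0$. Every ray through a regular point has direction $\omega(x)=\nabla u(x)$. The \emph{label} of a regular point is
\[
\Lambda(x)=\big(\omega(x),\,x-u(x)\omega(x)\big)\in S^{d-1}\times\T .
\]
\end{definition}

Interior points of rays are regular, because there $u$ lies between two tangent cones. The label is constant on the regular points of a ray.

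\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $\xi(x)>0$, then $\alpha^-(x)\ge\dist(x,\{\xi\le0\})\ge\xi(x)/B$. If $\xi(x)<0$, then $\alpha^+(x)\ge|\xi(x)|/B$.
\item[(ii)] $\int F(\Lambda(x))\,\xi(x)\,dx=0$ for every bounded Borel function $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
By duality, $\gamma$ vanishes on the support of an optimal plan from $\xi_+$ to $\xi_-$. This compact set projects onto the supports of $\xi_+$ and $\xi_-$, which gives (i). For almost every pair of the plan, the two points are distinct, regular and on a common ray. Their labels agree, which gives (ii).
\end{proof}

\begin{lemma}\label{lem:stab}
Let $x,z$ be regular, $y\in\T$ and $\epsilon\in[0,1]$. Let $0<a\le\alpha^+(x)+\epsilon$ and $0<b\le\alpha(z)+\epsilon$, and put $\Gamma=\gamma(x,y)+\tn{y-z}^2/b+\epsilon$. Then
\begin{align}
|\omega(x)-\omega(z)|^2&\le C\Gamma\,(1/a+1/b),\label{eq:s1}\\
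\tn{x-z-(u(x)-u(z))\omega(x)}^2&\le C\Gamma/a,\label{eq:s2}\\
\tn{x-z-(u(x)-u(z))\omega(z)}^2&\le C\Gamma/b.\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
Write $y=z+w$ and $x=y+v$ with shortest vectors $w,v$. Put $\omega=\omega(z)$ and $\omega'=\omega(x)$. Since $|b\omega-w|\le b-\omega\cdot w+|w|^2/(2b)$,
\[
u(y)\ge u(z+b\omega)-|b\omega-w|\ge u(z)+\omega\cdot w-\frac{|w|^2}{2b}-2\epsilon .
\]
Let $e$ be a unit vector with $e\cdot V=|V|$, where $V=b\omega+w+v+a\omega'$. Then
\begin{align*}
e\cdot V&\ge u(x+a\omega')-u(z-b\omega)\ge a+b+u(x)-u(z)-4\epsilon\\
&\ge a+b+|v|+\omega\cdot w-6\Gamma .
\end{align*}
Rearranging gives
\[
\frac a2|e-\omega'|^2+\frac b2|e-\omega|^2+(|v|-e\cdot v)\le6\Gamma+(e-\omega)\cdot w\le7\Gamma+\frac b4|e-\omega|^2 .
\]
So $a|e-\omega'|^2$, $b|e-\omega|^2$ and $\big|v-|v|e\big|^2$ are at most $C\Gamma$. This proves \eqref{eq:s1}. Since $b$ and $\gamma$ are bounded, we also have
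\[
|v+w-(u(x)-u(z))e|\le\big|v-|v|e\big|+2|w|+\gamma(x,y)\le C\sqrt\Gamma .
\]
Replacing $e$ by $\omega'$ or by $\omega$ gives \eqref{eq:s2} and \eqref{eq:s3}.
\end{proof}

Take $y=x$ and $\epsilon=0$, and apply the lemma to $u$ and to $-u$. We recover the classical bound for regular points:
\begin{equation}\label{eq:lip}
|\omega(x)-\omega(z)|\le C\tn{x-z}/a\quad\text{if }\alpha(z)\ge a\text{ and }\max(\alpha^+(x),\alpha^-(x))\ge a .
\end{equation}

\begin{lemma}\label{lem:ends}
Let $A$ be a Borel set of regular points on which $\alpha<\epsilon$ and $|\xi|\ge2Bt$. Let $A'$ be a Borel set that contains every point reached from $A$ by moving a distance at most $t$ along a ray. Then $|A|\le C(\epsilon/t)|A'|$.
\end{lemma}

\begin{proof}
We may assume $\epsilon\le t$ and, by symmetry, $\xi>0$ on $A$. Then $\alpha^-\ge2t$ and $\alpha^+<\epsilon$ on $A$. For integers $0\le m\le t/\epsilon$, let $A_m\subset A'$ be the image of $A$ under $x\mapsto x-m\epsilon\,\omega(x)$. On $A_m$ we have $m\epsilon\le\alpha^+<(m+1)\epsilon$, so these sets are disjoint. Also $\alpha\ge m\epsilon$ on $A_m$. By \eqref{eq:lip} the inverse map $z\mapsto z+m\epsilon\,\omega(z)$ is $C$-Lipschitz, so $|A|\le C|A_m|$. Sum over $m$.
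\end{proof}

\begin{lemma}\label{lem:tail}
For the random field $\xi$, almost surely almost every point is regular. For $0<\epsilon\le1$ and $K\ge1$,
\[
\PP(\alpha(0)<\epsilon)\le C\epsilon\log(2/\epsilon),\qquad\sum_{|k_j|\ge K}|k_j|^2v_j\le CK^{-1}\log(2K).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:der}(iii), $\E|\{|\xi|<\tau\}|\le C\tau$. With Lemma~\ref{lem:basic}(i) and Rademacher's theorem this gives the first claim. For dyadic $\tau\in[\epsilon,B]$, apply Lemma~\ref{lem:ends} to the regular points of $\{\alpha<\epsilon,\ \tau\le|\xi|<2\tau\}$, with $t=\tau/(2B)$ and $A'=\{|\xi|<3\tau\}$. Each such set has expected measure at most $C\epsilon$, and so does $\{|\xi|<2\epsilon\}$. Stationarity gives the bound for $\alpha(0)$.

For $|w|\le s=1/K$, this bound and \eqref{eq:lip} give
\[
\E|\nabla u(w)-\nabla u(0)|^2\le C\,\E\min(1,s^2/\alpha(0)^2)\le Cs\log(2/s).
\]
By stationarity and Parseval, the left side is $16\pi^2\sum_j|k_j|^2\sin^2(\pi k_j\cdot w)\,v_j$. Average over the ball $|w|\le s$.
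\end{proof}

The remaining lemmas concern fields whose potential is close to the distance function $u_0(x)=\tn x-\int\tn y\,dy$. Fix a small $\eta>0$ depending only on $d$. Below, $o(1)$ denotes quantities that tend to zero with $\eta$, uniformly in everything else. Let $\mathcal S$ be the shell $\{1/12\le\tn x\le1/8\}$, viewed as a subset of $\R^d$.

\begin{lemma}\label{lem:good}
There are $c_0>0$ and a Borel set $\cG$ with $\PP(\xi\in\cG)>0$ such that every field in $\cG$ has a unique potential, almost every point is regular, and
\begin{enumerate}
\item[(G1)] $\|u-u_0\|_\infty\le\eta$;
\item[(G2)] $\xi\ge c_0$ on $\{\tn x\ge1/8\}$ and $\xi\le-c_0$ on $\{\tn x\le1/12\}$;
\item[(G3)] $\nabla\xi(x)\cdot e\ge c_0$ whenever $x\in\mathcal S$, $|e|=1$ and $e\cdot x\ge|x|/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g\ge0$ be smooth with $\int g=1$, vanishing exactly on $\{\tn x\le1/8\}$. A potential of $g-\delta_0$ satisfies $u(x)-u(0)=\tn x$ wherever $g>0$, and hence on the segments joining these points to $0$. So it equals $u_0$. By compactness of $\cU$, (G1) holds for every measure close enough to $g-\delta_0$ in $\|\cdot\|$.

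Let $f$ be smooth, negative on $\{\tn x\le1/12\}$, positive on $\{\tn x\ge1/8\}$, and radial with positive radial derivative on $\mathcal S$. Let $\varrho_\epsilon$ be a mollifier of radius $\epsilon$. For small $\epsilon$ the field
\[
g+\epsilon f-\Big(1+\epsilon\int f\Big)\varrho_\epsilon
\]
satisfies (G1)--(G3) for some $c_0$, and so does a $C^1$-neighborhood of it among fields with zero integral. This neighborhood contains a trigonometric polynomial. Multiplying by a positive constant changes only $c_0$, so (M3) gives positive probability. Remove the null sets of Lemmas~\ref{lem:der} and~\ref{lem:tail}.
\end{proof}

We will use the following consequence of (G1). For a unit vector $e$,
\begin{equation}\label{eq:radial}
u(x-e/8)=u(x)-1/8\quad\Longrightarrow\quad x=\tn x\,e+o(1)\pmod{\Z^d}.
\end{equation}
For $u=u_0$ this is the equality case of the triangle inequality. The general case follows by compactness.

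\begin{lemma}[Ridges]\label{lem:ridge}
There is $c>0$ such that for $\xi\in\cG$ the set
\[
\Sigma=\{y:\gamma(x,y)\ge c\tn{x-y}\text{ for all }x\}
\]
satisfies $|\{y:\dist(y,\Sigma)\le s\}|\ge cs$ for $0<s\le1$.
\end{lemma}

\begin{proof}
Fix $x'\in\R^{d-1}$ with $|x'|\le1/10$, and consider the points $y=(t,x')$ with $1/3\le t\le2/3$. Here $1/3\le\tn y<0.51$. By (G2) and Lemma~\ref{lem:basic}(i), each $y$ admits a unit vector $e$ with $u(y-e/8)=u(y)-1/8$. By \eqref{eq:radial}, every such $e$ has $|e_1|\ge1/2$. Moreover $e_1>0$ at $t=1/3$ and $e_1<0$ at $t=2/3$, where $\tn y<0.35$.

The sets of $t$ admitting each sign are closed and cover the interval. So some $y$ admits two directions $e,e'$ with $|e-e'|\ge1$. For $x=y+v$ with $v$ shortest, compare $u(x)$ with $u(y-e/8)$:
\[
\gamma(x,y)\ge|v|+1/8-|v+e/8|\ge c\,(|v|-e\cdot v).
\]
Add the same bound for $e'$ and use $|e+e'|\le\sqrt3$. This shows $y\in\Sigma$. Thus $\Sigma$ meets each of these parallel segments, and Fubini's theorem finishes the proof.
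\end{proof}

\begin{lemma}[Tubes]\label{lem:tube}
There is $r_0>0$ with the following property. For every $\xi\in\cG$ and unit vector $e$ there is $b_e\in\T$ such that, for $1/n\le r\le r_0$, the function of the label
\[
f_e(x)=\Big(1-\frac{|\omega(x)-e|+\tn{x-u(x)\omega(x)-b_e}}r\Big)_+
\]
satisfies:
\begin{enumerate}
\item[(i)] $f_e$ vanishes at distance more than $Cr$ from $\{b_e+se:|s|\le\sqrt d\}$, and $cr^{d-1}\le\int f_e\le Cr^{d-1}$.
\item[(ii)] There is $w_e\ge0$ with $\int w_e\le Cr^{d-1}\log^3n$ such that for regular $x,z$ and all $y$
\[
|f_e(x)-f_e(z)|^2\le\frac{C\Gamma}{r^2}\big(w_e(x)+w_e(z)\big),\qquad\Gamma=\gamma(x,y)+\frac{\tn{y-z}^2}{\alpha(z)+1/n}+\frac1n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A ray in direction $e$.} Minimize $u$ over the disc $\{\frac25e+v:v\perp e,\ |v|\le\frac1{10}\}$. By (G1) a minimizer satisfies $x_e=\frac25e+o(1)$, so it is interior. By (G2) and Lemma~\ref{lem:basic}(i), $u(x_e-e'/4)=u(x_e)-1/4$ for some unit vector $e'$. For small $v\perp e$,
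\[
0\le u(x_e+v)-u(x_e)\le|v+e'/4|-1/4 .
\]
So $e'=\pm e$, and $e'=e$ by \eqref{eq:radial}. Put $b_e=x_e-u(x_e)e$, so that this ray has label $(e,b_e)$.

\step{Proof of (i).} The claim on the support and the upper bound are immediate. The points $z=x_e-se$ with $1/20\le s\le1/10$ have $\alpha(z)\ge1/20$. A regular point $x$ within a small distance $\delta$ of such a $z$ has $\alpha^-(x)\ge1/20$ by (G2). By \eqref{eq:lip} its label is within $C\delta$ of $(e,b_e)$. With $\delta=cr$ we get $f_e\ge1/2$ on a set of measure at least $cr^{d-1}$.

\step{The pointwise bound in (ii).} Let $T(\varrho)=\{x:\tn{x-u(x)e-b_e}\le\varrho\}$. For a large constant $C_1$ put
\[
w_e(x)=\frac{\mathbf 1_{T(C_1r)}(x)}{\alpha(x)+1/n}\cdot\frac r{r+|\omega(x)-e|}.
\]
Use Lemma~\ref{lem:stab} with $\epsilon=1/n$, $a=\alpha(x)+1/n$ and $b=\alpha(z)+1/n$. Its conclusions are symmetric in $(x,a)$ and $(z,b)$, so we may suppose $f_e(x)>0$. Then $w_e(x)\ge1/(2a)$, and \eqref{eq:s2} gives $z\in T(Cr+C\sqrt{\Gamma/a})$. Put $\vartheta=r+|\omega(z)-e|$. There are three cases.
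\begin{itemize}
\item If $z\notin T(C_1r)$, then $\Gamma/a\ge r^2$ for $C_1$ large. The bound holds because $0\le f_e\le1$.
\item If $z\in T(C_1r)$ and $\vartheta\le3r$, then $w_e(z)\ge1/(3b)$. By \eqref{eq:s1} and \eqref{eq:s2}, the squared distance between the labels is at most $C\Gamma(1/a+1/b)$. The bound holds because $f_e$ is $C/r$-Lipschitz in the label.
\item If $z\in T(C_1r)$ and $\vartheta>3r$, then $|\omega(x)-\omega(z)|\ge\vartheta/3$. By \eqref{eq:s1},
\[
1\le\frac{C\Gamma}{\vartheta^2}\Big(\frac1a+\frac1b\Big)\le\frac{C\Gamma}{r^2}\Big(\frac1a+\frac r{\vartheta b}\Big),
\]
which again gives the bound.
\end{itemize}

\step{The integral of $w_e$.} Put $T'=T((C_1+1)r)$. We first claim that
\begin{equation}\label{eq:trans}
|T'\cap\{|\xi|<\tau\}|\le C\tau r^{d-1},\qquad\tau>0 .
\end{equation}
Since $|T'|\le Cr^{d-1}$, we may take $\tau\le c_0$. Then the set lies in $\mathcal S$ by (G2). By (G1) its points satisfy
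\[
x=x_e+(u(x)-u(x_e))e+O(r)=|x|e+o(1)+O(r).
\]
These identities hold in $\R^d$, because both sides have norm less than $1/4$. So the set lies within $Cr$ of one line parallel to $e$, and inside $\mathcal S\cap\{e\cdot x\ge|x|/2\}$. Every line parallel to $e$ meets the latter region in an interval, on which $\xi$ has slope at least $c_0$ by (G3). This proves \eqref{eq:trans}.

By \eqref{eq:trans}, the set $\{|\xi|<2/n\}$ contributes at most $Cr^{d-1}$ to $\int w_e$. Split the other regular points of $T(C_1r)$ into $O(\log^3n)$ sets $A$, on each of which
\[
\epsilon/2\le\alpha+1/n<\epsilon,\qquad\tau\le|\xi|<2\tau,\qquad\vartheta\le r+|\omega-e|<2\vartheta
\]
for dyadic $\epsilon,\tau,\vartheta$. Put $t=\tau r/(4B\vartheta)\le\tau/(2B)$. Moving a point of $A$ by at most $t$ along its ray changes $x-u(x)e$ by at most $2t\vartheta\le r$. So Lemma~\ref{lem:ends} applies with $A'=T'\cap\{|\xi|<3\tau\}$, and \eqref{eq:trans} gives $|A|\le C\epsilon\vartheta r^{d-2}$. On $A$ we have $w_e\le2r/(\epsilon\vartheta)$. Hence each set contributes at most $Cr^{d-1}$.
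\end{proof}

\section{Gaussian approximation}\label{sec:gauss}

We use two facts from \citet{Bentkus}. Let $G$ be standard Gaussian in $\R^p$ and let $A$ be convex. For i.i.d.\ centered vectors $X_i$ with identity covariance,
\[
\Big|\PP\Big(n^{-1/2}\sum_iX_i\in A\Big)-\PP(G\in A)\Big|\le400\,p^{1/4}n^{-1/2}\,\E|X_1|^3 .
\]
Also, $G$ lies within distance $\delta$ of the boundary of $A$ with probability at most $Cp^{1/4}\delta$.

\smallskip\noindent\textbf{Proof of Theorem \ref{th:gauss}.} Put $J=\max_{j\le p}J_j\ge p$. We may assume $n\ge J^C$, since otherwise the first bound is trivial. By Cauchy--Schwarz and Theorem~\ref{th:lin}, $v_j\ge\kappa_j^2/I_j\ge J^{-C}$ for $j\le p$. By Lemma~\ref{lem:der}(i), the vectors $X_i=(\theta_j(u_i)/\sqrt{v_j})_{j\le p}$ are centered with identity covariance, and $|X_i|\le J^C$. By Theorem~\ref{th:lin}, with probability at least $1-pn^{-1/50}$,
\[
\Big|\Big(\frac{\kappa_j}{\sqrt{v_j}}\sqrt n\,\theta_j(\widehat h)\Big)_{j\le p}-\frac1{\sqrt n}\sum_iX_i\Big|\le Jn^{-1/50}.
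\]
The two facts above now give the bound for convex sets.

Suppose that $I_j$ grows polynomially, and let $s>1+d/2\ge2$. Theorem~\ref{th:lin} gives $\kappa_j^{-2}|k_j|^{-2s}\le C_s|k_j|^2$. Hence the random elements
\[
\zeta_i=\sum_j\kappa_j^{-1}\theta_j(u_i)\psi_j
\]
are bounded and centered in $H^{-s}$. By the central limit theorem in Hilbert space, $n^{-1/2}\sum_i\zeta_i$ converges in distribution to $\sum_jZ_j\psi_j$. It remains to compare this sum with $\sqrt n\,\widehat h$.

Take $p=\lfloor n^\delta\rfloor$ with $\delta>0$ small. By Theorem~\ref{th:lin} and a union bound, the difference in the first $p$ coordinates tends to zero in probability in $H^{-s}$. The other coordinates of $n^{-1/2}\sum_i\zeta_i$ have expected squared norm $\sum_{j>p}|k_j|^{-2s}v_j/\kappa_j^2\to0$. Finally, choose $s'\in(1+d/2,s)$. By the Sobolev embedding and Theorem~\ref{th:rate}, $\sqrt n\,\|\widehat h\|_{H^{-s'}}\le C_{s'}\ell$ with probability tending to one. So the coordinates $j>p$ of $\sqrt n\,\widehat h$ have $H^{-s}$ norm at most $C_{s'}\ell\,|k_p|^{s'-s}\to0$. \qed

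\end{document}
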